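# A short convergence proof for parallel randomized SVM and SVR training, with a corrected statement

Claude

*Autonomous unpublished manuscript*

**Abstract** Lu and Roychowdhury state that their parallel randomized algorithm for the support vector machine (SVM) and support vector regression (SVR) stops after at most $(6\delta/C)\ln(N+6r(C-1)\delta)$ iterations on average. Here $N$ is the number of training vectors, $\delta$ the combinatorial dimension, $C$ the number of working sites and $r\ge 6\delta^2$ the sample size. We give a short proof of this bound from one inequality for one potential. The statement as printed is false for large $C$, so it has to be corrected. There are three results. (1) If each site's update takes effect before the next site samples, the bound holds for every $C$, with $C$ updates counted as one iteration. This is the setting in which the original argument is valid. (2) If the sites sample simultaneously, the bound holds as printed for $C\le3$, and for every $C$ when $\delta\ge2$ and $r\ge\frac52\delta^2(2^C-1)/C$. (3) A one-dimensional SVM refutes the unrestricted statement and shows that exponential growth of $r$ in (2) is necessary.

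**Keywords** Randomized sampling · Support vector machine · Support vector regression · Parallel algorithm · Potential function

## 1 Introduction

Training an SVM or an SVR model means solving a quadratic program whose solution often depends on few of the training vectors. Clarkson's reweighting algorithm [4] is designed for such problems. It solves the problem on a weighted random sample, tests whether the violated constraints have small total weight, and doubles their weights if they do. Balcázar et al. [2] brought the method to SVM training. Lu and Roychowdhury [10] extended it to general nonseparable problems, to regression and to several working sites. Their main result, Theorem 5.1 of [10], asserts that the number $T$ of iterations satisfies

$$
E[T]\le \frac{6\delta}{C}\ln\bigl(N+6r(C-1)\delta\bigr). \tag{1}
$$

The usual proof of such a bound has three stages [4,6]. It bounds the number of accepted updates by comparing two growth rates, bounds the probability of acceptance by Markov's inequality, and combines the two through a waiting-time argument. The proof in [10] also solves a recurrence to account for the other sites.

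The simplest earlier analysis we know is that of Brise and Gärtner [3], who showed that a bound on the *expected* weight of the violators suffices once the test is deleted from the algorithm. They estimate the expected weight of a basis from both sides and sum the resulting tail bound. Their argument needs a doubling in every round before the last, so it does not cover an algorithm that can reject an update. Objois and Vladu [11] give a multiplicative-weights analysis in which a separate oracle supplies solutions with few violators.

Our idea is to give accepted and rejected updates the same lower bound on progress. The bound is linear in the weight of the violators, and it is negative whenever the test rejects, so it then holds for free. Taking one expectation finishes the proof. The test stays in the algorithm, but we need no acceptance probability, waiting time, recurrence or tail sum.

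The ingredients are known. Following the weights of a basis is Clarkson's idea, and the sampling lemma is due to Gärtner and Welzl [5]. Our potential is a form of the relative entropy used for multiplicative weights [1], shifted by a constant taken from [10]. The summation is the standard additive drift argument [8]. We prove everything that we use.

Section 2 fixes the training problems and Sect. 3 proves two facts about violators. Section 4 describes the algorithm. Section 5 contains the convergence proof and Sect. 6 the counterexample to (1). We discuss the original argument in Sect. 7 and conclude in Sect. 8.

## 2 Support vector machine and support vector regression

Let $\mathcal X$ be a set of $N$ training vectors, each $x$ carrying a label $y$. For $\theta=(w,b)$, the losses for classification and for regression are, respectively,

$$
\ell_x(\theta)=\max\{0,\,1-y(w^Tx-b)\},\qquad
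\ell_x(\theta)=\max\{0,\,|w^Tx+b-y|-\epsilon\}.
$$

With a kernel, read $x$ as its feature vector and let $w$ range over the span of these vectors. Given $\gamma>0$, the *local problem* on $\mathcal R\subseteq\mathcal X$ is to minimize

$$
F_{\mathcal R}(\theta)=\tfrac12 w^Tw+\gamma\sum_{x\in\mathcal R}\ell_x(\theta).
$$

With slack variables this is a feasible convex quadratic program that is bounded below, so it has a minimizer. All minimizers share the same $w$, and their values of $b$ form a closed interval. We choose the one with least $|b|$. Thus the pair $f_{\mathcal R}(\theta)=(F_{\mathcal R}(\theta),|b|)$, ordered lexicographically, has a unique minimizer $\theta_{\mathcal R}$. Put $\phi(\mathcal R)=f_{\mathcal R}(\theta_{\mathcal R})$. Sections 3–5 are unchanged if $\frac12b^2$ is added to the objective.

## 3 Randomized sampling

### 3.1 Violators and bases

The *violators* of $\mathcal R$ are

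$$
\mathcal V(\mathcal R)=\{x\in\mathcal X\setminus\mathcal R:\ \ell_x(\theta_{\mathcal R})>0\}.
$$

This is the Karush–Kuhn–Tucker test of [10]. A *basis* of $\mathcal Q\subseteq\mathcal X$ is a minimal $\mathcal B\subseteq\mathcal Q$ with $\phi(\mathcal B)=\phi(\mathcal Q)$. The largest size of a basis of any subset is the *combinatorial dimension*. Let $\delta\ge1$ be this dimension or an upper bound on it.

The following fact is standard for LP-type problems (compare [3, Lemma 3.8]). Here it has a direct proof.

**Lemma 3.1** *Let $\mathcal R\subseteq\mathcal Q$ and let $\mathcal B$ be a basis of $\mathcal Q$. If $\mathcal R$ has no violator in $\mathcal B$, then it has none in $\mathcal Q$, and $\theta_{\mathcal R}=\theta_{\mathcal Q}$.*

*Proof* The losses are nonnegative, and those of $\mathcal B\setminus\mathcal R$ vanish at $\theta_{\mathcal R}$. Hence

$$
\phi(\mathcal B)\le f_{\mathcal B}(\theta_{\mathcal R})\le f_{\mathcal R}(\theta_{\mathcal R})\le f_{\mathcal R}(\theta_{\mathcal Q})\le f_{\mathcal Q}(\theta_{\mathcal Q})=\phi(\mathcal B).
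$$

All four inequalities are therefore equalities. The third gives $\theta_{\mathcal R}=\theta_{\mathcal Q}$, and the fourth says that the losses of $\mathcal Q\setminus\mathcal R$ vanish there. □

In particular, a local solution without violators solves the whole problem.

### 3.2 The sampling lemma

**Lemma 3.2** *Draw $r+1$ copies uniformly without replacement from a multiset of training vectors. Let $\mathcal R$ be the set of vectors among the first $r$. The last copy is a violator of $\mathcal R$ with probability at most $\delta/(r+1)$.*

*Proof* Condition on the $r+1$ copies but not on their order. Let $\mathcal Q$ be their set of vectors, and fix a basis $\mathcal B$ of $\mathcal Q$. If the last copy is a violator $x$, then it is the only drawn copy of $x$, and $\mathcal R=\mathcal Q\setminus\{x\}$. Lemma 3.1 forces $x\in\mathcal B$. So at most $\delta$ of the $r+1$ equally likely choices of the last copy give a violator. □

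## 4 Algorithm

We restate the algorithm of [10]. There are $C$ working sites, each holding $r\ge6\delta^2$ copies of training vectors, and $N\ge Cr$. A vector $x$ of weight $u(x)$ has $u(x)$ copies, and $u(\mathcal X)$ denotes the total weight.

**Initialization** Give every vector weight 1.

**Iteration** Empty the working sites. Each site $p=1,\dots,C$ then performs four steps.

1. Let $\mathcal S^p$ consist of all copies not held by sites $1,\dots,p-1$. Draw $r$ of them uniformly without replacement, and hold them.
2. Solve the local problem on the set $\mathcal X_p$ of vectors drawn.
3. Count the copies of violators of $\mathcal X_p$ in $\mathcal S^p$, and call their number $a_p$.
4. If $a_p\le|\mathcal S^p|/(3\delta)$, *accept* the update and double $u(x)$ for every $x\in\mathcal V(\mathcal X_p)$.

The algorithm stops when some $\mathcal V(\mathcal X_p)$ is empty, and returns $\theta_{\mathcal X_p}$.

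Write $h_p\le r(p-1)$ for the number of copies of violators of $\mathcal X_p$ held by sites $1,\dots,p-1$. When site $p$ draws, its violators have total weight $a_p+h_p$.

The timing of step 4 matters, and we distinguish two schedules.

- In the **simultaneous schedule**, all sites finish steps 1–3 before any weight changes. Each accepting site then makes its own doubling. This is the algorithm printed in [10], and $T$ is its number of iterations.
- In the **sequential schedule**, site $p$ finishes step 4 before site $p+1$ draws. Let $K$ be the total number of updates, accepted or not, including the last. Following the convention $K=Ct$ in the proof in [10], we measure the length of the run by $K/C$. Rounding up to whole iterations adds less than 1.

For $C=1$ the schedules coincide.

## 5 Proof of the average convergence rate

Put $M=6r(C-1)\delta$ and $L=\delta\ln(N+M)$, so that the right side of (1) is $6L/C$.

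**Theorem 5.1** *Consider any SVM or SVR training problem, with $r\ge6\delta^2$.*

*(a) Under the sequential schedule, $E[K/C]\le 6L/C$ for every $C$.*

*(b) Under the simultaneous schedule, $E[T]\le6L/C$ for $C\le3$. The same holds for every $C$ if $\delta\ge2$ and $r\ge\frac52\delta^2(2^C-1)/C$.*

*Proof* A *round* consists of $m$ updates, where $m=1$ in (a) and $m=C$ in (b). Let $\tau$ be the number of rounds. We must show that $E[\tau]\le6L/m$. Fix a basis $\mathcal B$ of $\mathcal X$ and define

$$
\Phi=\delta\ln\bigl(u(\mathcal X)+M\bigr)-\sum_{x\in\mathcal B}\ln u(x).
$$

Initially $\Phi=L$, and always $\Phi\ge0$ because $|\mathcal B|\le\delta$.

Consider one round, conditioned on everything before it, and put

$$
s_p=\frac{\delta a_p}{|\mathcal S^p|},\qquad \eta_p=\frac{\delta h_p}{N+M}\le\frac16,\qquad \kappa=\frac{2^m-1}{m}.
$$

Site $p$ accepts exactly when $s_p\le1/3$, and Lemma 3.2 gives $E[s_p]\le\delta^2/r\le1/6$.

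By convexity, $2^d\le1+\kappa d$ for $0\le d\le m$. So $u(\mathcal X)$ grows by at most $\kappa\sum(a_p+h_p)$, summed over the accepting sites. Since $\ln(1+z)\le z$, and $u(\mathcal X)+M$ is at least both $|\mathcal S^p|$ and $N+M$, the first term of $\Phi$ grows by at most $\kappa\sum(s_p+\eta_p)$. Unless the round is the last, each accepting site doubles a member of $\mathcal B$, by Lemma 3.1. Every round but the last therefore lowers $\Phi$ by at least

$$
G=\sum_{p:\ s_p\le1/3}\bigl(\ln2-\kappa(s_p+\eta_p)\bigr).
$$

We claim that $E[G]\ge m/4$.

In (a) we have $\kappa=1$ and $\ln2-\frac16>\frac12$. Hence $G\ge\frac12(1-3s_p)$, whether or not the site accepts, and $E[G]\ge\frac14$.

In (b) put $\lambda=2r/(5\delta^2)\ge12/5>3\ln2$. The hypotheses give $\lambda\ge\kappa$, since $\kappa\le7/3$ for $C\le3$. Hence site $p$ contributes at least $\ln2-\lambda(s_p+\eta_p)$ to $G$, whether or not it accepts. The $Cr$ draws form one uniform sample without replacement, so Lemma 3.2 also gives $E[h_p]\le(p-1)\delta$. It follows that $\sum_pE[\eta_p]\le\delta^2\binom C2/(N+M)\le C\delta^2/(12r)$, and

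$$
E[G]\ge C\Bigl(\ln2-\frac25\cdot\frac{13}{12}\Bigr)>\frac C4 .
$$

Now sum $G$ over the first $\min\{\tau,t\}$ rounds. The rounds before the last contribute at most $L$ in total, and the last contributes at most $m\ln2$. Whether a round takes place is decided before it starts, so taking expectations gives

$$
\frac m4\,E[\min\{\tau,t\}]\le L+m\ln2 .
$$

Finally, $4^m\le(N+M)^\delta$. For $m\le3$ this follows from $N+M\ge6(7m-6)$, and otherwise from $N\ge mr\ge2^m$ and $\delta\ge2$. Thus $m\ln2\le L/2$, and letting $t\to\infty$ gives $E[\tau]\le6L/m$. □

## 6 A counterexample on synthetic data

This section shows why (1) needs a restriction. It plays no part in the proof above.

### 6.1 The data

Take positive examples $1,\dots,n$ and negative examples $-1,\dots,-n$ on the real line, so that $N=2n$. Let $\gamma=1$.

Suppose a sample contains both classes, with innermost points $i$ and $-j$. Its objective is at least $\frac12w^2+\max\{0,2-w(i+j)\}$, which is minimized only at $w=2/(i+j)$. The separator with $wi-b=1$ and $-wj-b=-1$ is the unique one attaining that minimum. Its violators are the training points strictly between $-j$ and $i$, and the basis is $\{i,-j\}$.

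A sample from one class has $w=0$, $|b|=1$ and a basis of size one. Its violators are the whole other class. Hence we may take $\delta=2$.

Already $C=200$, $r=24$ and $N=4800$ refute (1). Its right side is $0.06\ln 62112<0.67$, whereas $T\ge1$. This also shows that the rounding in the sequential schedule cannot be ignored. For the simultaneous schedule, the failure goes beyond rounding.

### 6.2 A lower bound

**Theorem 6.1** *On these data, the simultaneous schedule satisfies*

$$
E[T]\ge\frac{\ln(N/2)}{\ln(2eCr)}.
$$

*Proof* Let $k_t$ be the least positive example drawn in the first $t$ iterations, or $n+1$ if there is none. A sample without violators contains the point 1, so $k_T=1$.

Condition on the first $t-1$ iterations, and suppose that $k=k_{t-1}\ge2$. Every local solution so far is violated by all of $1,\dots,k-1$ or by none of them. These points therefore have equal weights. By symmetry, each is drawn in iteration $t$ with probability at most $Cr/(k-1)\le2Cr/k$.

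Put $D_t=\ln(k_{t-1}/k_t)\ge0$. For $z>0$, the event $D_t>z$ requires drawing a positive example below $ke^{-z}$, so it has probability at most $2Cre^{-z}$. The conditional mean of $D_t$ is thus at most

$$
\int_0^\infty\min\{1,\,2Cre^{-z}\}\,dz=\ln(2eCr).
$$

This also holds for $k=1$, when $D_t=0$. We may assume that $E[T]$ is finite. Taking expectations in $\sum_{t\le T}D_t=\ln(n+1)$ gives $\ln(n+1)\le E[T]\ln(2eCr)$. □

The proof uses only one property of step 4: vectors that have never been drawn, and have violated the same solutions, have the same weight. It therefore also applies if a vector is doubled at most once per iteration, or if the tests use partly updated weights.

For $r=24$ and $C=128$ we obtain $E[T]>\frac1{10}\ln(N/2)$, while (1) claims $E[T]\le\frac3{32}\ln(N+36576)$. These are incompatible for all large $N$.

In general, if (1) holds on these data for fixed $C,r$ and all large $N$, comparing the coefficients of $\ln N$ gives

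$$
r\ge\frac{e^{C/12}}{2eC}.
$$

So the sample size in Theorem 5.1(b) must grow exponentially with $C$. The same is true with any other constant in place of the leading 6 in (1).

## 7 Discussion

The gap in [10] is in the recurrence for the total weight. It charges each accepted update with the weight that its violators had when the samples were drawn. Under the simultaneous schedule, earlier updates of the same iteration may have multiplied that weight by as much as $2^{C-1}$. The recurrence is valid under the sequential schedule, and Theorem 5.1(a) recovers its full conclusion there. That schedule does not let the sites solve their problems concurrently. The factor $\kappa$ in our proof accounts for the cost of doing so.

The simplification is easiest to see with one site, where $M=h_1=0$. Every iteration but the last lowers $\Phi$ by at least $(1-3s_1)\ln2$, whatever the outcome of the test. This quantity is at most $\ln 2$ and has mean at least $\frac12\ln2$. The same summation then gives

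$$
E[T]\le2\delta\log_2N+2 ,
$$

whose leading term is less than half of that in (1).

Related limits on parallel reweighting are known. Hinnenthal et al. [6] note lower bounds on the number of rounds for Clarkson's approach, both sequentially and in the gossip model. Long and Servedio [9] and Karbasi and Larsen [7] prove lower bounds for parallel boosting. Theorem 6.1 is an elementary result of the same kind for the algorithm of [10].

## 8 Conclusions

One linear estimate, valid for accepted and rejected updates alike, yields the convergence bound of Lu and Roychowdhury with its original constants. It covers every $C$ under the sequential schedule. Under the simultaneous schedule it covers $C\le3$, and larger $C$ with larger samples. The unrestricted statement is false. We have not determined the least $C$ for which it fails under the sole hypothesis $r\ge6\delta^2$; our results place that value between 4 and 128.
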